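# An almost-linear time approximation scheme for QUBO on the cubic lattice

Claude

*Autonomous unpublished manuscript*

**Abstract**

The roof dual, the iterated roof dual and the cubic dual bound from below the minimum of the bi-form of a QUBO (Quadratic Unconstrained Binary Optimization) problem. We show that on the three-dimensional lattice this minimum can be bounded to any fixed relative accuracy in almost-linear time. The lattice has $n=N^3$ vertices and free or periodic boundary. All nearest-neighbour couplings have absolute value between $1$ and $W$, while their signs and the external fields are arbitrary. For fixed $W$ and $\varepsilon>0$, a deterministic algorithm finds a solution and a lower bound that differ by a factor $1+\varepsilon$, in $n^{1+o(1)}$ arithmetic operations. The proof rests on a structure theorem: the cross-sections of any set of lattice points have, on average, accurate descriptions of roughly $\sqrt{\log n}$ bits. We also obtain approximation schemes for decoding loop-like syndromes of the three-dimensional toric code, and for Potts energies with a fixed number of labels on the same lattices. Unless P = NP, the bound on $W$ cannot be dropped.

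*Keywords:* Quadratic unconstrained binary optimization; Spin glasses; Lower bounds; Approximation schemes

## 1. Introduction

Ground states of spin glasses, least-area surfaces with a given boundary, and binary segmentations of volume images all lead to QUBO problems on the cubic lattice. Barahona [5] proved that such problems are NP-hard, and they have since been standard tests for bounding methods.

Boros, Hammer, Sun and Tavares [7] write a quadratic pseudo-Boolean function as a constant plus a nonnegative *bi-form* $f$. Minimizing $f$ means deleting edges of least total weight so as to balance a signed graph. In physical terms, $\min f$ is the frustration of the ground state. They strengthen the roof dual $\rho$ of [12] to an iterated roof dual $\hat\rho$, computed by maximum flows, and show that
$$\rho(f)\le\hat\rho(f)\le C_3(f)\le\min f,$$
where $C_3$ is the cubic dual of [6]. On their three-dimensional benchmarks, $\hat\rho$ was on average better than the semidefinite bound, but it still lay more than ten percent from the best known cuts. How close to the minimum can a rapidly computable bound come on these lattices?

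An error of $\varepsilon$ times the total weight is easy to achieve, by cutting the lattice into blocks of constant size; see [4] for schemes of this kind on planar graphs. This suffices when the signs are independent and unbiased, but it says nothing when $\min f$ is much smaller than $n$. For relative error, the best known ratio on general graphs is $O(\sqrt{\log n})$ [1], and a recent preprint [14] shows that every constant ratio is NP-hard. The related problem of finding least chains in embedded complexes is studied in [8], where the ratio is also unbounded. Gu, Wang and Kubica [11] recently gave an approximation scheme for decoding topological codes. Their method relies on point-like defects joined by strings, whereas here the defects are loops spanned by surfaces. We know of no published approximation scheme for this case.

In this paper we prove the following result. A *lattice bi-form of range $W$* lives on the $N\times N\times N$ lattice, with free or periodic boundary. It has nearest-neighbour weights in $[1,W]$, arbitrary signs and arbitrary fields (Definition 2.2).

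**Main Theorem.** *Let $f$ be a lattice bi-form of range $W$ in $n=N^3$ variables, and let $0<\varepsilon\le1$. A binary vector $X$ with $f(X)\le(1+\varepsilon)\min f$ can be found deterministically in*
$$n\cdot\exp\Big(O\big((W/\varepsilon)^2\sqrt{\log n}\,\log(W\varepsilon^{-1}\log n)\big)\Big)$$
*arithmetic operations. For fixed $W$ and $\varepsilon$ this is $n^{1+o(1)}$.*

In particular, $f(X)/(1+\varepsilon)$ is a lower bound within a factor $1+\varepsilon$ of the minimum. None of $\rho,\hat\rho,C_3$ has this property (Proposition 6.3).

The algorithm follows the plan of Arora [3]: dissect the space, simplify the solution on the separators, and apply dynamic programming. There are about $\log n$ levels, so each separator must be described with accuracy about $1/\log n$. Our separators are two-dimensional, and a grid of portals of that accuracy has about $\log^2n$ points, which gives only quasi-polynomial time.

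We describe instead the *outline* of the solution on a separator by a polygon, in the spirit of wedgelets [10]. A curve cannot bend much at most scales. This principle, familiar from the work of Jones [13], allows polygons with only $O(\sqrt{\log n})$ sides. A stopping-time argument of Calderón–Zygmund type handles the places where the outline is too long.

Section 2 contains the definitions. In Section 3 we approximate planar sets at all scales at once, and in Section 4 we derive the structure theorem. Section 5 proves the Main Theorem by iterating an improvement step. Section 6 gives consequences and limits.

## 2. Notations and definitions

We use the terminology of [7].

**Definition 2.1.** The expressions $x\bar y+\bar xy$ and $xy+\bar x\bar y$ are the *positive* and the *negative bi-term* of the binary variables $x,y$. A *bi-form* $f=\sum_e\alpha_ee$ is a combination, with positive weights, of bi-terms on distinct pairs of variables. Each bi-term is regarded as a signed edge. One variable, the *root* $x_0$, is fixed at $1$. An edge $e$ is *conflicting* with $X$ if $e(X)=1$.

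Thus $f(X)$ is the total weight of the conflicting edges.

Let $N\ge3$, $V=\{0,\dots,N-1\}^3$ and $n=N^3$. An *inner edge* joins two points of $V$ at distance one. A *wrap edge* joins the two ends of an axis-parallel line of $V$.

**Definition 2.2.** A *lattice bi-form of range $W$* has variables $x_0$ and $x_v$, $v\in V$, and the following edges, with arbitrary signs:

- every inner edge, with a weight in $[1,W]$;
- any set of wrap edges, with weights at most $W$;
- any set of edges at the root, with arbitrary weights.

The Ising energy $-\sum J_{uv}s_us_v-\sum h_vs_v$ equals $2f-\sum|J_{uv}|-\sum|h_v|$ for the bi-form with weights $|J_{uv}|$ and $|h_v|$. So the edges at the root represent the external fields.

**Example 1.** Take all inner and wrap edges with weight $1$, and let the wrap edges of one axis be the only negative edges. The $N^2$ lines along that axis are disjoint negative cycles, and a constant vector has $N^2$ conflicts. Hence $\min f=n^{2/3}$, and an error of $\varepsilon n$ gives no information.

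For a finite set $U\subset\mathbb Z^d$, let $\partial U$ be the set of edges of $\mathbb Z^d$ with exactly one end in $U$. For $U\subseteq V$, let $\partial_{\rm in}U$ be the set of inner edges in $\partial U$. We write $X\oplus U$ for the vector obtained from $X$ by complementing the variables in $U$.

**Remark 2.3.** If $Y=X\oplus U$, then $|\partial_{\rm in}U|\le f(X)+f(Y)$.

**Proof.** Each edge of $\partial_{\rm in}U$ has weight at least $1$ and is conflicting with one of $X$ and $Y$. □

**Remark 2.4.** If $U\subseteq V$ and $|U|\le n/2$, then $|\partial U|\le15\,|\partial_{\rm in}U|$.

**Proof.** Join every $u\in U$ to every $v\in V\setminus U$ by correcting the three coordinates in order. Each of these paths meets $\partial_{\rm in}U$, and each inner edge lies on at most $N^4$ of them. Hence $|U|\le2N|\partial_{\rm in}U|$.

An axis-parallel line of $V$ that meets $U$ either contains an edge of $\partial_{\rm in}U$ or lies within $U$. So there are at most $|\partial_{\rm in}U|+3|U|/N\le7|\partial_{\rm in}U|$ such lines. Each contributes at most two edges to $\partial U\setminus\partial_{\rm in}U$. □

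**Remark 2.5.** In proving the Main Theorem we may assume that the edges at the root have weight at most $6W$. Complementing one variable then changes $f$ by at most $12W$.

**Proof.** Lower all larger weights to $6W$, obtaining $\tilde f\le f$. If a lowered edge is conflicting with $X$, complement its variable. This does not increase $\tilde f$, because the other edges at that variable weigh at most $6W$ in total. When no lowered edge is conflicting, $f(X)=\tilde f(X)$. □

Throughout Sections 3 and 4 we fix $0<\delta\le1$ and put $J=\lceil\log_2N\rceil$ and $A=\lceil16/\delta\rceil$. We let $m$ be the least power of two with $m\ge32\sqrt J/\delta$, and we put
$$b_j=\max(1,2^j/m),\qquad g_j=\max(1,2^j/m^2)\qquad(0\le j\le J).$$

## 3. Sketches of planar sets

We identify $(a,a')\in\mathbb Z^2$ with the *cell* $[a,a+1]\times[a',a'+1]$. A *square of level $j$* is a block of $2^j\times2^j$ cells whose corners have coordinates divisible by $2^j$. Its side is denoted by $r(\sigma)$, and $\sigma^*$ is the concentric square with three times that side. Let $\Omega$ be the square of level $J$ with lower left corner $(0,0)$.

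In the interior of each square $\sigma$ we fix a point $o_\sigma$ lying on no line through two integer points of $\sigma^*$. It can be chosen rational, with $O(J)$ bits.

**Definition 3.1.** A *sketch* on a square $\sigma$ of level $j$ consists of one bit and a list of at most $54Am$ segments with ends in $\sigma^*\cap g_j\mathbb Z^2$. Its *region* consists of those $z\in\sigma$ for which the bit plus the number of listed segments crossing $[o_\sigma,z]$ is odd.

The cells having more than half of their area in the region form a *pattern* on $\sigma$. The complement in $\sigma$ of such a set is also called a pattern.

There are at most $(3m^2+1)^2$ possible ends. So the number of patterns on a square is at most
$$M=\exp\big(O(Am\log m)\big)=\exp\big(O(\delta^{-2}\sqrt J\log(2J/\delta))\big).\tag{3.1}$$
We take $M\ge\max(A,m,J+1)$. Whether a cell belongs to the pattern of a given sketch is an area computation for polygons, which takes time polynomial in $Am$ and $J$.

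For a set $S$ of cells of $\Omega$, define its *error at level $j$* by
$$e_j(S)=\sum_\sigma\ \min_{P}\,|P\,\triangle\,(S\cap\sigma)|,$$
where $\sigma$ runs over the squares of level $j$ in $\Omega$ and $P$ over the patterns on $\sigma$. Clearly $e_j(\emptyset)=0$ and
$$e_j(S)\le e_j(S')+|S\triangle S'|.\tag{3.2}$$

The main result of this section is the following bound, which does not grow with the number of levels.

**Theorem 3.2.** *For every set $S$ of cells of $\Omega$,*
$$\sum_{j=0}^J2^{-j}e_j(S)\le\delta\,|\partial S|.$$

We first split $S$ into sets whose boundaries are nowhere too long. Then we approximate each boundary by polygons.

**Lemma 3.3.** *There are a family $\mathcal H$ of squares in $\Omega$, with $\Omega\in\mathcal H$, and a partition of $S$ into possibly empty sets $S_H\subseteq H$, $H\in\mathcal H$, such that:*

(i) *$S_H$ is disjoint from every member of $\mathcal H$ properly contained in $H$;*

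(ii) *$\sum_{H\ne\Omega}r(H)\le\delta|\partial S|/12$ and $\sum_H|\partial S_H|\le2|\partial S|$;*

(iii) *for every $H\in\mathcal H$ and every square $\sigma$, at most $3A\,r(\sigma)$ edges of $\partial S_H$ have an end in $\sigma$.*

**Proof.** Start with $S'=S$, and examine the proper subsquares of $\Omega$ in order of increasing level. If at least $A\,r(H)$ edges of $\partial S'$ have both ends in the square $H$, put $H$ into $\mathcal H$, let $S_H=S'\cap H$, and remove $S_H$ from $S'$. At the end let $S_\Omega=S'$. Property (i) is immediate.

Only $4r(H)$ edges leave $H$. Hence selecting $H$ decreases $|\partial S'|$ by at least $(A-4)r(H)\ge12r(H)/\delta$. It also increases the total boundary of $S'$ and the sets already removed by at most $8r(H)$. This gives (ii).

For (iii), let $i(\sigma)$ count the edges of $\partial S_H$ with both ends in $\sigma$. Suppose that $\sigma\subsetneq H$. If $\sigma$ lies in a selected proper subsquare of $H$, then $i(\sigma)=0$. Otherwise $\sigma$ was examined and rejected, and $S'\cap\sigma$ did not change afterwards until $S_H$ was formed. So $i(\sigma)<A\,r(\sigma)$.

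Applying this to the four quarters of $H$ gives $i(H)\le(2A+2)r(H)$. Thus $i(\sigma)\le(2A+2)r(\sigma)$ if $\sigma\subseteq H$, and $i(\sigma)=0$ if $\sigma$ and $H$ have no common cell. In both cases we add the $4r(\sigma)$ edges leaving $\sigma$. Finally, if $\sigma\supsetneq H$, we use $|\partial S_H|\le(2A+6)r(H)$. Since $2A+6\le3A$, (iii) follows. □

The *odd region* of a finite family of closed polygonal curves is the set of points from which a generic ray crosses the curves an odd number of times. Up to sets of area zero, adding curves modulo $2$ corresponds to taking the symmetric difference of their odd regions.

Let $\gamma$ be a closed curve made of $\ell$ unit segments between integer points. We parametrize it by length, and put $\gamma(s)=\gamma(0)$ for $s\ge\ell$. For a power of two $b$, let $\gamma_b$ be the closed polygon with vertices $\gamma(0),\gamma(b),\gamma(2b),\dots$. Thus $\gamma_1=\gamma$, and $\gamma_b$ is a single point when $b\ge\ell$. Let $D_b$ be the area of the symmetric difference of the odd regions of $\gamma$ and $\gamma_b$.

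**Lemma 3.4.** $\displaystyle\sum_{b=1,2,4,\dots,2^J}D_b/b\le\ell\sqrt J.$

**Proof.** Put
$$w_b=\frac1b\sum_{k\ge0}|\gamma(kb+b)-\gamma(kb)|^2,$$
so that $w_1=\ell$ and $w_b\ge0$. The polygon $\gamma_{2b}$ arises from $\gamma_b$ by replacing consecutive pairs of sides, with vectors $u$ and $v$, by the single side $u+v$. By the parallelogram law,
$$\sum_{\text{pairs}}|u-v|^2=2b\,(w_b-w_{2b}).$$

Each replacement changes the odd region by a triangle of area
$$\tfrac12|\det(u,v-u)|\le\tfrac b2|u-v|.$$
At most $\ell/b$ pairs have $v\ne0$, and only these can have positive area. By the Cauchy–Schwarz inequality, the total area $a_b$ of the triangles satisfies
$$a_b\le\frac b2\sqrt{\ell/b}\,\sqrt{2b(w_b-w_{2b})}\le b\sqrt{\ell\,(w_b-w_{2b})}.$$
A second application of the inequality, over the $J$ powers of two below $2^J$, gives $\sum_ba_b/b\le\sqrt{J\ell w_1}=\ell\sqrt J$.

Finally $D_b\le\sum_{b'<b}a_{b'}$, and the sum of $1/b$ over the powers of two $b>b'$ is at most $1/b'$. Hence $\sum_bD_b/b\le\sum_{b'}a_{b'}/b'$. □

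For $H\in\mathcal H$, consider the unit segments separating the cells of $S_H$ from the other cells. They form a graph with even degrees. We decompose it, once and for all, into closed curves. Their total length is $|\partial S_H|$, and their odd region is $S_H$.

For a level $j$, replace each curve $\gamma$ by $\gamma_{b_j}$, discarding those of length at most $b_j$. Then round the coordinates of all vertices down to multiples of $g_j$. Let $R_{H,j}$ be the odd region of the resulting polygons.

**Lemma 3.5.** $\displaystyle\sum_{j=0}^J2^{-j}\operatorname{area}(R_{H,j}\triangle S_H)\le\frac{\delta}{16}|\partial S_H|.$

**Proof.** It suffices to bound the contribution of one curve, of length $\ell$. Passing to $\gamma_{b_j}$ changes nothing if $b_j=1$, and otherwise $2^j=mb_j$. By Lemma 3.4, this step contributes at most $\ell\sqrt J/m$.

Rounding changes nothing if $g_j=1$. Let $g=g_j>1$ and $b=b_j$, so that $g\le b$. A polygon that was not discarded has at most $2\ell/b$ sides. Modulo $2$, it differs from the rounded polygon by one quadrilateral per side. This quadrilateral lies in the Minkowski sum of the side and $[-g,0]^2$, whose area is at most $gb+g^2\le2gb$. So rounding changes an area of at most $4g\ell=4\ell\,2^j/m^2$. Over all levels it contributes at most $4J\ell/m^2$.

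By the choice of $m$, we have $\sqrt J/m+4J/m^2\le\delta/32+\delta^2/256\le\delta/16$. □

**Lemma 3.6.** *For every square $\sigma$ of level $j$, the set $R_{H,j}\cap\sigma$ is, up to area zero, the region of a sketch on $\sigma$.*

**Proof.** List the sides of the rounded polygons that meet $\sigma$, and let the bit record whether $o_\sigma\in R_{H,j}$. Since $\sigma$ is convex, this determines $R_{H,j}\cap\sigma$ as in Definition 3.1. It remains to check the number of listed sides and the location of their ends.

Put $r=2^j$. By Lemma 3.3(iii), the original curves have length at most $27Ar$ within $\sigma^*$. If $b_j=1$, then $r\le m$ and the listed sides are unit segments in $\sigma^*$. There are at most $27Am$ of them.

Otherwise $b=b_j=r/m$. Each side corresponds to an arc of a curve. This arc has length exactly $b$, unless it is the last arc of its curve, in which case the preceding arc has length $b$. Suppose that the rounded side meets $\sigma$. Then the side, its arc and the preceding arc all lie within distance $2b+g_j\le r$ of $\sigma$ in the maximum norm. Hence they lie in $\sigma^*$.

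At most $27Ar/b=27Am$ arcs of length $b$ lie in $\sigma^*$, and each accounts for at most two listed sides. □

**Proof of Theorem 3.2.** For a square $\sigma\subseteq\Omega$ of level $j$, let $H(\sigma)$ be the smallest member of $\mathcal H$ containing it. On $\sigma$ we use the pattern given by the region $R_{H(\sigma),j}\cap\sigma$.

If this pattern and $S_{H(\sigma)}$ disagree on a cell of $\sigma$, then at least half of that cell lies in $R_{H(\sigma),j}\triangle S_{H(\sigma)}$. Also, by Lemma 3.3(i), the sets $S\cap\sigma$ and $S_{H(\sigma)}\cap\sigma$ differ only within members of $\mathcal H$ properly contained in $\sigma$. Therefore
$$e_j(S)\le2\sum_{H\in\mathcal H}\operatorname{area}(R_{H,j}\triangle S_H)+\sum_{H\in\mathcal H:\ r(H)<2^j}r(H)^2 .$$
Multiplying by $2^{-j}$ and summing, we obtain from Lemmas 3.5 and 3.3(ii)
$$\sum_j2^{-j}e_j(S)\le\frac\delta8\sum_H|\partial S_H|+\sum_{H\ne\Omega}r(H)\le\Big(\frac\delta4+\frac\delta{12}\Big)|\partial S|.\qquad\square$$

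## 4. Structure and dissections

We now regard each coordinate as running around the cycle $0,1,\dots,N-1,0$. A *side* is either the whole cycle or a nonempty proper arc of it. The *level* of a side $I$ is $\lceil\log_2|I|\rceil$. A *box* is a product of three sides, and its level is that of its longest side.

**Definition 4.1.** Let $I$ be a side of level $j$. A position $t\in I$ is *admissible* if $g_j$ divides $t$ and, in case $I$ is a proper arc, each component of $I\setminus\{t\}$ has at most $3|I|/4$ elements.

**Remark 4.2.** A side of level $j$ has at least $2^j/(4g_j)$ admissible positions.

**Proof.** The condition on the components holds for at least $|I|/2>2^j/4$ consecutive positions. This settles the case $g_j=1$. Otherwise $2^j/(4g_j)=m^2/4$ is an integer, and any $g_j$ cyclically consecutive positions include a multiple of $g_j$. □

To *split* a box, take its longest side, breaking ties by the order of the axes, and choose an admissible position $t$ in it. The points of the box whose corresponding coordinate is $t$ form the *separator*. The remaining points form at most two boxes, with no inner or wrap edge between them.

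A *dissection* is obtained by splitting $V$ and continuing recursively. Its separators partition $V$. Each separator lies in an axis-parallel plane, which we identify with $\mathbb Z^2$.

**Definition 4.3.** A set $T\subseteq V$ is *simple* if some dissection has the following property. Whenever a box of level $j$ is split, and $\sigma$ is a square of level $j$ in the plane of its separator, $T$ agrees with a pattern on the part of the separator lying in $\sigma$.

The complement of a simple set is simple. A *nearest-neighbour function* on the subsets of $V$ is a sum of terms, one for each vertex and one for each inner or wrap edge, each depending only on the membership of the vertices involved.

**Structure Theorem.**

(i) *For every $U\subseteq V$ there is a simple set $T$ with $|T\triangle U|\le720\,\delta\,|\partial_{\rm in}U|$.*

(ii) *A nearest-neighbour function can be minimized over the simple sets in $nM^{O(1)}$ operations.*

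For part (i) we first show that the admissible positions suffice. Fix an axis, and let $U_t$ be the cross-section of $U$ at coordinate $t\in\mathbb Z$.

**Lemma 4.4.** $\displaystyle\sum_{j=0}^J\frac{g_j}{2^j}\sum_{t:\ g_j\mid t}e_j(U_t)\le\delta\,|\partial U|.$

**Proof.** Put $p=\sum_t|\partial U_t|$ and $p'=\sum_t|U_t\triangle U_{t+1}|$, so that $p+p'=|\partial U|$. Let $g_j>1$, $g_j\mid t$ and $t\le t'<t+g_j$. By (3.2),
$$e_j(U_t)\le e_j(U_{t'})+\sum_{s=t}^{t+g_j-1}|U_s\triangle U_{s+1}|.$$
Summing over $t'$ and $t$, and dividing by $2^j$, gives
$$\frac{g_j}{2^j}\sum_{g_j\mid t}e_j(U_t)\le2^{-j}\sum_{t'}e_j(U_{t'})+\frac{p'}{m^2}.$$
For $g_j=1$ this holds without the last term. We sum over $j$ and apply Theorem 3.2 to each cross-section. The result is at most $\delta p+Jp'/m^2\le\delta|\partial U|$. □

**Proof of the Structure Theorem, part (i).** By complementation we may assume that $|U|\le n/2$.

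For each axis we build a tree of sides, starting from the whole cycle. In a side $I$ of level $j$, choose an admissible position $t(I)$ minimizing $e_j(U_t)$, and denote the minimum by $e(I)$. The children of $I$ are the components of $I\setminus\{t(I)\}$. By Remark 4.2,
$$e(I)\le\frac{4g_j}{2^j}\sum_{t\in I,\ g_j\mid t}e_j(U_t).$$
Since $(3/4)^3<1/2$, a position belongs to at most three proper arcs of the tree with the same level, and so to at most four sides of that level. Lemma 4.4 now gives $\sum_Ie(I)\le16\delta|\partial U|$ for each axis.

Form the dissection that splits at $t(I)$ whenever $I$ is the side to be split. On the resulting separator, define $T$ by patterns attaining $e(I)$. Then $T$ is simple. The separators arising from one side $I$ of one axis are disjoint parts of the same plane, so together they contain at most $e(I)$ points of $T\triangle U$. By Remark 2.4,
$$|T\triangle U|\le48\,\delta|\partial U|\le720\,\delta|\partial_{\rm in}U|.\qquad\square$$

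**Proof of the Structure Theorem, part (ii).** The outside neighbours of a box $Q$ occurring in a dissection form at most six rectangles, which we call its *faces*. A *state* consists of such a box and an assignment of membership in $T$ to its faces. Its *value* is the least possible sum of the terms involving a vertex of $Q$, over all ways of continuing the dissection and choosing patterns inside $Q$.

To compute the value, try each admissible position and each choice of patterns on the separator. Add the terms that have just become determined to the values of the resulting states. This recursion is exact, because no edge joins the two resulting boxes. We start from $V$ and store the values already computed. It remains to count the states that can be reached.

Let $Q$ have level $j$. Each face of $Q$ lies in the separator of an earlier box, of some level $j'\ge j$. An arc of at most $2^{j'}$ positions meets at most three of the aligned intervals of length $2^{j'}$, even if it passes from $N-1$ to $0$. So a face meets at most nine squares of level $j'$, and it has at most $(J+1)M^9$ possible assignments. In the same way, the separator of $Q$ has at most $M^9$ assignments for each of its $O(m^2)$ positions.

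Each side of $Q$ is either the whole cycle, or an arc of at most $2^j$ positions whose two neighbouring positions are multiples of $g_j$. There are $O(m^4N/2^j)$ such sides. Hence there are $O(m^{12}n/8^j)$ boxes of level $j$, and $8^{-j}nM^{O(1)}$ states of that level.

Faces and separators have at most $4^j$ points, so each state is processed in $4^jM^{O(1)}$ operations. Summing over $j$ gives $nM^{O(1)}$. A minimizing set is recovered from the stored choices. □

## 5. Iterated improvement

The set of variables equal to $1$ in an optimal vector may have a large boundary even when $\min f=0$. We therefore apply the Structure Theorem to the difference between an optimal vector and the current one. We assume the normalization of Remark 2.5.

**Lemma 5.1.** *Let $0<\eta\le1$ and $\delta=\eta/(8640W)$. From any $X$ one can compute, in $nM^{O(1)}$ operations, a vector $X'$ with*
$$f(X')\le(1+\eta)\min f+\eta f(X).$$

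**Proof.** The function $T\mapsto f(X\oplus T)$ is a nearest-neighbour function. Minimize it over the simple sets, and let $X'$ be the resulting vector.

Write an optimal vector as $X^*=X\oplus U$, and take a simple set $T$ as in part (i) of the Structure Theorem. By Remarks 2.5 and 2.3,
$$f(X')\le f(X\oplus T)\le f(X^*)+12W\cdot720\,\delta\,|\partial_{\rm in}U|\le f(X^*)+\eta\big(f(X)+f(X^*)\big).\qquad\square$$

**Proof of the Main Theorem.** The inner edges form a connected graph. So at most two vectors have no conflicting inner edge, and they are found in linear time by propagation. If $\min f<1$, one of them is optimal. We keep them as candidates for the output, and may now assume that $\min f\ge1$.

Put $\eta=\varepsilon/8$. Start from any vector $X^{(0)}$, for which $f(X^{(0)})\le9Wn$, and apply Lemma 5.1 repeatedly. After $k$ steps,
$$f(X^{(k)})\le\frac{1+\eta}{1-\eta}\min f+9Wn\,\eta^k.$$
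The first term is at most $(1+\varepsilon/2)\min f$. For $k=\lceil\log_8(18Wn/\varepsilon)\rceil$, the second is at most $\varepsilon/2\le(\varepsilon/2)\min f$.

We return the best candidate. The number of operations is $knM^{O(1)}$, which by (3.1) has the stated form. □

## 6. Consequences and limits

Consider the periodic lattice. The *syndrome* of an edge set $F$ is the set of unit squares containing an odd number of edges of $F$. Finding a smallest edge set with a given syndrome is the minimum-weight decoding problem for the loop-like syndromes of the three-dimensional toric code. In the dual lattice, it asks for a surface of least area with a given boundary modulo $2$.

**Corollary 6.1.** *Fix $\varepsilon>0$. Given an edge set $F$ of the periodic $N\times N\times N$ lattice, one can find in time $n^{1+o(1)}$ an edge set with the same syndrome whose size is at most $1+\varepsilon$ times the minimum.*

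**Proof.** The first cohomology group of the torus with coefficients in $\mathbb Z_2$ is $\mathbb Z_2^3$. Hence the sets with the syndrome of $F$ are exactly those of the form $F\triangle Z\triangle C$, where $C$ is a cut and $Z$ consists of all wrap edges of some subset of the three axes.

For each of the eight sets $Z$, take the bi-form with unit weights whose negative edges are $F\triangle Z$. Its sets of conflicting edges are exactly the sets $F\triangle Z\triangle C$. Apply the Main Theorem eight times. □

The method also applies to the Potts energies of image analysis, for which the expansion moves of [9] guarantee a factor of two.

**Corollary 6.2.** *Fix $q$, $W$ and $\varepsilon>0$. For $z\in\{1,\dots,q\}^V$ let*
$$\Phi(z)=\sum_v\theta_v(z_v)+\sum_{uv}\alpha_{uv}[z_u\ne z_v],$$
*where $\theta_v\ge0$, and the second sum is over inner and wrap edges with weights as in Definition 2.2. A labeling with $\Phi(z)\le(1+\varepsilon)\min\Phi$ can be found in $n^{1+o(1)}$ operations.*

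**Proof.** As in Remark 2.5, we may truncate each $\theta_v$ at $\min\theta_v+6W$. Changing one label then changes $\Phi$ by at most $12W$. Let $U^1,\dots,U^q$ be the label classes of an optimal labeling. They satisfy $\sum_l|\partial_{\rm in}U^l|\le2\min\Phi$.

The proof of part (i) of the Structure Theorem applies to these sets simultaneously, if $t(I)$ is chosen to minimize the sum of their errors. It yields sets $T^l$, simple with respect to one common dissection, with
$$\sum_l|T^l\triangle U^l|\le1440\,\delta\min\Phi.$$
Give $v$ the least label $l$ with $v\in T^l$, or the label $1$ if there is none. This labeling has energy at most $(1+17280\,W\delta)\min\Phi$.

The recursion of part (ii), applied to $q$-tuples of patterns, finds the best such labeling in $nM^{O(q)}$ operations. Take $\delta=\min(1,\varepsilon/(17280W))$. □

We next show that approximation and the bound on the range are both needed, and that the flow bounds do not suffice.

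**Proposition 6.3.** *Consider lattice bi-forms with free boundary and no fields.*

(i) *Exact minimization is NP-hard for $W=3$.*

(ii) *If $W$ is unrestricted, there is no polynomial time approximation scheme unless P = NP.*

(iii) *There is a constant $W$ such that, for all large $N$, some bi-form of range $W$ has $\min f>0$ and $C_3(f)\le0.9\min f$.*

**Proof.** (i) The problem on the cubic lattice with couplings in $\{-1,0,1\}$ is NP-hard [5]. Replace each vertex by a $2\times2\times2$ block with positive edges of weight $3$. Between adjacent blocks use four edges of weight $1$. They are all positive for a coupling $1$, all negative for a coupling $-1$, and two of each sign for a coupling $0$.

A set $S$ of at most four vertices of a block is joined to the rest of the block by at least $|S|$ edges, and to other blocks by at most $3|S|$ edges. So complementing the minority in a block does not increase $f$, and some optimal vector is constant on blocks. On such vectors $f$ is four times the original objective plus a constant.

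For (ii) and (iii), let $G$ be a graph with $h$ vertices and degrees between $1$ and $4$. Let $\tau$ be the least number of edges left uncut by a bipartition of $G$. We embed $G$ in a lattice of side $O(h)$, using a parameter $K\ge1$.

- Each vertex $v$ becomes a path of $\deg v$ points on the first coordinate axis, with positive edges of weight $4K$. These paths are disjoint, and each of their points serves one incident edge.
- The $k$th edge of $G$ becomes a *wire*. It rises in the third direction from its two points to height $k$, and joins the two columns through the row $(\,\cdot\,,1,k)$. Its edges have weight $K$, and exactly one of them is negative.
- All other edges are positive and have weight $1$. At most $c=O(h^2)$ of them touch a path or a wire, where $c$ does not depend on $K$ or $N$.

Any $X$ yields a bipartition of $G$ with at most $f(X)/K$ uncut edges. Indeed, a path on which $X$ is not constant pays for its at most four incident edges, and every other uncut edge has a conflict on its wire. Conversely, an optimal bipartition extends to a vector that is constant off the paths and wires. Hence
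$$K\tau\le\min f\le K\tau+c.$$

(ii) Take $K=\lceil c/\varepsilon\rceil$. If $G$ is not bipartite, a $(1+\varepsilon)$-approximation gives a bipartition with at most $(1+\varepsilon)^2\tau$ uncut edges. Since $\tau$ is at most the size of a maximum cut, we would obtain an approximation scheme for MAX-CUT on graphs of degree at most three. That problem is APX-hard [2].

(iii) Take the complete graph on five vertices, for which $\tau=4$. By [7, Theorem 3.1 and Remark 3.19], $C_3(f)$ is the least value of $\sum\alpha_ey_e$ over those $y\ge0$ that give every negative cycle length at least $1$. Put $y_e=1/3$ on the ten negative edges, $y_e=1$ on the edges of weight $1$ that touch a path or a wire, and $y_e=0$ elsewhere.

A negative cycle either uses an edge with $y_e=1$ or traverses at least three wires. So $C_3(f)\le10K/3+c$. For $K=4c$ this is less than $3.6K\le0.9\min f$. □

## 7. Conclusions

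On the cubic lattice with couplings of bounded range, the minimum of a bi-form can be enclosed within any fixed ratio greater than one in almost-linear time, whatever the signs and the fields. This holds although exact minimization is NP-hard, and although the cubic dual, and with it the iterated roof dual, can remain a constant factor away.

The result is asymptotic. The constants in the exponent are large, we have not implemented the algorithm, and we do not propose it as a practical replacement for the flow bounds of [7]. The proof uses dimension three in an essential way, since only then are the outlines on the separators curves. We leave open whether a polynomial time approximation scheme exists in higher dimensions, and whether in dimension three the time can be reduced to $O(n\log n)$ for fixed $W$ and $\varepsilon$.
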